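\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage{bbm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{a4wide}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\ind}{\mathbbm{1}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Random Refinement Trees:\\ Interaction Search in Nearly Linear Time for Most Effect Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

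\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for finding an interaction among $p$ binary predictors either restrict the distribution of the data, or have a cost $p^\kappa$ whose exponent grows with the order or the rarity of the interaction. We show that, when the aim is to capture the interaction in a small basis of rules, this growth is due to exceptional effect sizes alone.
Let the predictors be arbitrary, and let the response be an arbitrary bounded function plus $\beta$ times the indicator of an interaction of any fixed order. We give an algorithm, \emph{Random Refinement Trees}, that returns $\mathrm{polylog}(p)$ rules at a cost of $p \,\mathrm{polylog}(p)$ per observation. For all $\beta$ outside a set of arbitrarily small measure, the span of these rules contains the interaction up to arbitrarily small error. Nothing is assumed about sparsity, dependence between predictors, or the rest of the model.
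As a consequence, distribution-free agnostic learning of conjunctions of any fixed size takes nearly linear time once a single scalar in the problem is randomly perturbed. The proof rests on an oracle inequality for randomised model selection whose error term is the derivative in $\beta$ of a uniformly small function.
\end{abstract}

\section{Introduction} \label{section:intro}
We study regression and classification with many binary predictors. The data are pairs $(Y_i, X_i)$, $i = 1, \ldots, n$, where $Y_i$ is a bounded response, such as a class label, and $X_i \subseteq \{1, \ldots, p\}$ lists the predictors present in observation $i$. An \emph{interaction}, also called a pattern or rule, is a set $S$ of predictors. Its order is $s = |S|$, and it is active in observation $i$ when $S \subseteq X_i$.

Methods such as \emph{Rule Ensembles} \citep{friedman2008} and \emph{Node Harvest} \citep{meinshausen2010} predict from a basis of such rules. \citet{shah2014} pointed out that these methods lose any important interaction that the basis misses. They asked how to find interactions whose lower order parts need not be informative, at a cost well below the $p^s$ of exhaustive search and ideally close to linear in $p$. Our aim is to reach a nearly linear cost for every fixed order, with no assumption on the predictors or on what else affects the response.

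Greedy methods such as \emph{CART} \citep{breiman1984} and \emph{MARS} \citep{friedman1991} have linear cost, but come with no guarantee of this kind. \emph{Random Intersection Trees} \citep{shah2014} instead intersects randomly chosen observations from one class. Its cost is $o(p^\kappa)$ for any
\[
 \kappa > 1 + \frac{\log(\delta / \theta_1)}{\log(1/\nu)}.
\]
Here $\theta_1$ is the prevalence of $S$ in that class, $\delta$ is the largest prevalence of a single predictor, and $\nu$ is the largest prevalence of a predictor outside $S$ given that $S$ is active. The exponent is unbounded as the pattern becomes rare or as $\nu$ approaches one. Later work has combined the method with random forests \citep{basu2018}, with a theory for independent predictors and non-overlapping interactions \citep{behr2022}. For pairwise interactions, subquadratic algorithms are known \citep{valiant2015, thanei2018}.

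In learning theory, predicting as well as the best interaction with no assumptions on the data is called distribution-free agnostic learning of conjunctions \citep{kearns1994}. At fixed accuracy, polynomial regression solves this problem at cost $p^{O(\sqrt{s})}$ \citep{kalai2008}; see \citet{gollakota2020} for lower bounds on methods based on correlations. When the order is unrestricted, \citet{diakonikolas2025} obtain $2^{\tilde{O}(p^{1/3})}$.

A simple example suggests that the hard instances are fragile. Let the indicators $Z_k = \ind_{\{k \in X\}}$ be independent fair coins, and let
\begin{equation} \label{eq:parity}
 \pr(Y = 1 | X) = \tfrac{1}{2} + \tfrac{1}{4} \prod_{k \in S} (2Z_k - 1) + \beta \ind_{\{S \subseteq X\}}, \qquad |\beta| \leq \tfrac14.
\end{equation}
At $\beta = 0$ this is a sparse parity with noise, for which all known algorithms cost $p^{\Omega(s)}$. At any other $\beta$, each member of $S$ has a marginal effect, and screening finds $S$.

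The success of screening here depends on independence. With general predictors, almost all variables may have larger marginal effects than those in $S$, and one has to adjust for variables already chosen. But the chosen variables depend on $\beta$, so the adjusted effects are no longer linear in $\beta$, and they can vanish for every $\beta$. This is the difficulty we have to overcome.

The idea of excluding a small set of instances is that of smoothed analysis. The closest earlier result is due to \citet{kalai2009}, who learn decision trees agnostically when the predictors are independent and all $p$ of their means are perturbed. \citet{chandrasekaran2025} learn functions of few variables under Markov random fields with perturbed external fields. Generic coefficients are used by \citet{kocaoglu2014} and \citet{abbe2022}, for sparse models with uniformly distributed predictors. In all of these, the law of the predictors has a prescribed form.

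In this paper the predictors are arbitrary and only one number is perturbed. We take the regression function to be
\begin{equation} \label{eq:model}
 h(X) + \beta \ind_{\{S \subseteq X\}},
\end{equation}
where $h$ is any bounded function, and $\beta$ is uniform on a short interval. The function $h$ may depend on all $p$ predictors, and both $h$ and the predictors may be chosen adversarially with knowledge of $S$. We show that the exponent of $p$ can then be brought down to one, whatever the order of $S$.

Section~\ref{section:method} describes the algorithm, and Section~\ref{section:complexity} gives the main theorem together with the two lemmas behind it. Section~\ref{section:noise} treats noisy labels and prediction for new observations. Section~\ref{section:examples} gives two examples that mark the limits of the result, and Section~\ref{section:discussion} discusses what remains open. Proofs are in the appendix.

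\section{Random Refinement Trees} \label{section:method}
We regard $X_1, \ldots, X_n$ as fixed and assume $p \geq 3$, so that $\ell := \log(p) \geq 1$. On $\R^n$ we use the inner product $\ip{u}{v} = n^{-1} \sum_i u_i v_i$, with norm $\|\cdot\|$. Products of vectors are taken componentwise. Let $z_k \in \{0,1\}^n$ record the observations in which predictor $k$ is present. For a pattern $U$ put $t_U = \prod_{k \in U} z_k$, so that $t_\emptyset$ is the constant vector $\mathbf{1}$.

For a collection of patterns $L$, let $V(L)$ be the span of $\{t_U : U \in L\}$. We measure how well $L$ captures $S$ by
\[
 \Delta(S, L) = \dist^2\big(t_S, V(L)\big) = \min_{g \in V(L)} \|t_S - g\|^2.
\]
When this is small, any linear model that uses $S$ can be imitated by one that uses $L$. If $\emptyset \in L$, then $\Delta(S, L) \leq 1/4$.

The algorithm grows a tree of patterns from the root $\emptyset$. At level $d$ it draws $B_d$ variables at random. Every node passes down a copy of itself, and one refinement by each of the variables drawn. The tuning parameters are the depth $D$ and a resolution $\sigma \in (0,1]$, and we set
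\begin{equation} \label{eq:param}
 \rho = \ceil{44 D^2 \ell}, \qquad B_d = \ceil{1/\sigma}^2 \rho^{2d}, \qquad N = \prod_{d=1}^D (1 + B_d).
\end{equation}

It remains to say how the variables are drawn. Suppose the current patterns span $V$ and that $B$ draws are to be made. Refining by variable $k$ would give the space $W_k = V + z_k V$. Let $P_k$ be the orthogonal projection on to $W_k$. Given the response vector $y$, we compute a residual $r \in \R^n$ by minimising the strongly convex function
\begin{equation} \label{eq:objective}
 F(r) = \frac{1}{2} \|y - r\|^2 + \frac{1}{2\ell} \log \bigg\{ \frac{1}{p} \sum_{k=1}^p \exp\big( B \|P_k r\|^2 / 5 \big) \bigg\}.
\end{equation}
The draws are then independent, with probabilities
\begin{equation} \label{eq:pi}
 \pi_k \; \propto \; \exp\big( B \|P_k r\|^2 / 5 \big), \qquad k = 1, \ldots, p.
\end{equation}

\begin{algorithm}
\caption{Random Refinement Trees} \label{alg:1}
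\begin{algorithmic}
 \STATE Set $L_0 = \{\emptyset\}$.
 \FOR{level $d = 1$ \TO $D$}
  \STATE Set $B = B_d$, $V = V(L_{d-1})$ and $W_k = V + z_k V$ for $k = 1, \ldots, p$.
  \STATE Starting from $r = 0$, repeat $r \leftarrow r - B^{-2} \nabla F(r)$ a total of $\ceil{3B^2 \log B}$ times.
  \STATE Draw $k_1, \ldots, k_B$ independently according to \eqref{eq:pi}.
  \STATE Set $L_d = L_{d-1} \cup \{U \cup \{k_j\} : U \in L_{d-1}, \; j = 1, \ldots, B\}$.
 \ENDFOR
 \RETURN $L_D$.
\end{algorithmic}
\end{algorithm}

The second term of \eqref{eq:objective} is a soft maximum, which forces the residual to be nearly orthogonal to all of the $W_k$ at once. The fit $y - r$ is thus a smoothed group Lasso fit, and $\pi_k$ is the weight it gives to $W_k$. Related criteria are used in hierarchical kernel learning \citep{bach2008}. Note that the fit itself is discarded, and the whole of each sampled space is kept. The fit may be dominated by $h$, and the direction in $W_k$ that matters for $S$ can be quite different.

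\section{Computational complexity} \label{section:complexity}
How deep must the tree be in order to capture a given interaction? We first answer this for a response $y = h + \beta t_S$, where $h \in \R^n$ is arbitrary. Additive noise that is independent of $\beta$ can be regarded as part of $h$. Only two features of the problem enter the answer:
\begin{itemize}
\item \textbf{Order} $s = |S| \geq 1$. This determines the depth needed for a given accuracy.
\item \textbf{Resolution} $\sigma$. This is the length of the interval over which $\beta$ varies. It determines the branching at the first level.
\end{itemize}
In counting operations, we charge one unit for each arithmetic operation, evaluation of an elementary function, or uniform random number.

\begin{thm} \label{thm:main}
Algorithm~\ref{alg:1} returns at most $N$ patterns and uses $O(npN^5)$ operations, where
\begin{equation} \label{eq:size}
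 \log N = O\big\{ D^2 \log(2D \log p) + D \log(1/\sigma) \big\}.
\end{equation}
Let $X_1, \ldots, X_n$, the pattern $S$ and the vector $h$ be arbitrary. Let $\beta$ be uniform on an interval $J$ of length $\sigma$, on which $\|h + \beta t_S\| \leq 1$. Then on input $y = h + \beta t_S$,
\begin{equation} \label{eq:main}
 \E \, \Delta(S, L_D) \leq \frac{s+1}{D}.
\end{equation}
The expectation is over $\beta$ and the draws made by the algorithm.
\end{thm}

The algorithm is told none of $h$, $\beta$ or $s$. For fixed $D$ and $\sigma$, its cost exceeds that of reading the data by a power of $\log p$, and the size of its output does not depend on $n$. The bound is of interest when $n$ is large compared with $N$, which allows $p$ to grow exponentially in a power of $n$.

The order may also grow. Suppose that $s = o\{(\log p / \log \log p)^{1/2}\}$ and $\log(1/\sigma) = O\{(\log p)^{1/2}\}$. By \eqref{eq:size}, we can choose $D$ so that the cost is $np^{1 + o(1)}$ while the right-hand side of \eqref{eq:main} tends to zero.

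\paragraph{The exceptional effect sizes.}
The randomness of $\beta$ is only a way of measuring the set of values at which the method may fail.

\begin{cor} \label{cor:exceptional}
In the setting of Theorem~\ref{thm:main}, let $\epsilon, \gamma, \eta \in (0,1)$ and $D = \ceil{2(s+1)/(\epsilon\gamma)}$. There is a set $E \subset J$ of measure at most $\gamma \sigma$ with the following property. For every $\beta \in J \setminus E$, the union $L$ of the outputs of $\ceil{\log_2(1/\eta)}$ independent trees satisfies $\Delta(S, L) \leq \epsilon$ with probability at least $1 - \eta$.
\end{cor}

\paragraph{Many interactions.}
Since $h$ is arbitrary, it may contain other interactions. A single tree therefore serves a whole ensemble of rules, however they overlap.

\begin{cor} \label{cor:many}
Let $y = h + f$ with $f = \sum_{j=1}^m \beta_j t_{S_j}$ and $1 \leq |S_j| \leq s$. Suppose the $\beta_j$ are independent and uniform on intervals of length $\sigma$, and that $|\beta_j| \leq b_j$ and $\|y\| \leq 1$ always hold. Then
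\[
 \E \, \dist^2\big(f, V(L_D)\big) \leq \Big( \sum_{j=1}^m b_j \Big)^2 \, \frac{s+1}{D}.
\]
\end{cor}

\paragraph{Why the method works.}
The first ingredient says that an interaction of any order can always be approached one variable at a time.

\begin{lem} \label{lem:refine}
Let $V$ be any subspace of $\R^n$ containing $\mathbf{1}$, and let $\Delta = \dist^2(t_S, V)$. Then for some $k \in S$,
\[
 \dist^2(t_S, V + z_k V) \leq \Delta - \Delta^2 / s.
\]
\end{lem}

If $h$ were in $V$, the least squares residual of $y$ would be $\beta$ times that of $t_S$. A greedy choice of $k$ would then give error $s/D$ after $D$ steps, as in the analysis of \citet{jones1992}. For general $h$ we cannot tell which $k$ is good. The second ingredient shows that the random draws do as well as the best $k$, up to a term that averages out over $\beta$. It holds for any family of subspaces.

\begin{lem} \label{lem:select}
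Let $W_1, \ldots, W_p$ be subspaces of $\R^n$ and let $B$ be a positive integer. Let $r = r(y)$ be the exact minimiser of \eqref{eq:objective}, and let $Q = Q_y$ be the law of $\mathbf{k} = (k_1, \ldots, k_B)$ drawn independently according to \eqref{eq:pi}. Then $r$ and $Q$ are smooth functions of $y$. Fix $v \in \R^n$, and let a dot denote the derivative with respect to $y$ in the direction $v$. Whenever $\|y\| \leq 1$, the following hold.
\begin{enumerate}[(i)]
\item For every $k$, $\|P_k r\|^2 \leq 10 \ell / B$.
\item For every $k$,
\[
 \E_Q \, \dist^2(v, W_{k_1} + \cdots + W_{k_B}) \leq \dist^2(v, W_k) + 2 \ip{v}{P_k \dot{r}}.
\]
\item The law of the draws satisfies
\[
 \sum_{\mathbf{k}} |\dot{Q}(\mathbf{k})| \leq \min \Big\{ \sqrt{\ell B / 2} \, \|v\|, \;\; \sqrt{2\ell} \, B \max_k \|P_k v\| \Big\}.
\]
\end{enumerate}
\end{lem}

Take $v = t_S$. The error term in (ii) is then the derivative in $\beta$ of a function which, by (i), is of order $(\ell / B_d)^{1/2}$ at level $d$. Its average over $\beta$ would be negligible if the spaces $W_k$ were fixed. They are not fixed, since the earlier draws carry information about $\beta$. By (iii), however, the law of those draws changes with $\beta$ at a rate of at most order $(\ell B_{d-1})^{1/2}$. An integration by parts then leaves an error of order $\ell (B_{d-1}/B_d)^{1/2}$, which is why the branching increases geometrically. Informally, each level relies on digits of $\beta$ that the earlier levels have not seen.

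The tools in this argument are classical. Part (ii) uses Maurey's sampling method \citep{pisier1981}. The probabilities \eqref{eq:pi} have the form of the exponential mechanism \citep{mcsherry2007}, and the use of stability to control adaptive choices follows \citet{dwork2015}. The integration by parts is of the kind behind the van Trees inequality \citep{gill1995}. To our knowledge, the inequality in (ii) and Theorem~\ref{thm:main} are new.

\section{Classification with noisy labels} \label{section:noise}
For class labels, the law of the noise depends on $\beta$, so the noise cannot be absorbed into $h$. The second bound in Lemma~\ref{lem:select}(iii) shows that this does not matter once $n$ exceeds a power of $\log p$.

\begin{thm} \label{thm:noise}
Let $X_1, \ldots, X_n$, $S$ and $h$ be arbitrary, and let $\beta$ be uniform on an interval of length $\sigma$. Suppose that, given $\beta$, the responses $Y_i \in [-1,1]$ are independent with means $h_i + \beta \ind_{\{S \subseteq X_i\}}$. If $n \geq 16 D^2 N^4$, then \eqref{eq:main} holds on input $y = (Y_1, \ldots, Y_n)$, with the expectation also taken over the responses.
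\end{thm}

To obtain a classifier we follow \citet{kalai2008}. Fit a linear combination $\hat{g}$ of the rules in $L_D$ by least absolute deviations. Then let $\hat{c} = \ind_{\{\hat{g} > \tau\}}$, where $\tau \in [0,1]$ minimises the training error. We write $\err(\hat{c})$ for the probability of misclassifying a new observation, and $\err(S)$ for the same quantity for the classifier $\ind_{\{S \subseteq X\}}$.

\begin{cor} \label{cor:agnostic}
Let $X$ have any distribution, and let $\beta$ be independent of $X$ and uniform on an interval of length $\sigma$. Let $Y \in \{0,1\}$, with $\pr(Y = 1 | X, \beta)$ given by \eqref{eq:model}. Suppose that, for one draw of $\beta$, we observe $n = 16 D^2 N^4$ independent copies of $(X,Y)$. Then $\hat{c}$ can be computed in $p N^{O(1)}$ operations, and for an absolute constant $C$,
\[
 \E \big[ \err(\hat{c}) - \err(S) \big]_+ \leq \sqrt{\frac{s+1}{D}} + \frac{C}{D}.
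\]
\end{cor}

Thus for fixed $s$, $\epsilon$ and $\sigma$, an expected excess error of $\epsilon$ is reached at cost
\[
 p \, (\log p)^{O(s^2 / \epsilon^4)}
\]
as $p \to \infty$. This should be compared with $p^{O(\sqrt{s})}$ for polynomial regression, which in return covers every value of $\beta$.

Every classification problem is close to one of the form in Corollary~\ref{cor:agnostic}. Start from any law for $(X, Y)$ and any pattern $S$, and draw $u$ once, uniformly on $[0,1]$. Whenever $S \subseteq X$, replace the label with probability $\sigma$ by a Bernoulli($u$) variable. This changes the law by at most $\sigma$ in total variation, and gives \eqref{eq:model} with $\beta = \sigma u$. The perturbation is an assumption about the data: an analyst who does not know $S$ cannot carry it out.

\section{Examples} \label{section:examples}
Our guarantees exclude some effect sizes, and they concern the span of the returned rules. The two examples below show why each qualification is present.

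\subsection{An exceptional effect size}
Consider \eqref{eq:parity} with $\beta = 0$. Here $\err(S) = 1/2 - 2^{-s-1}$. Suppose that some algorithm had the guarantee of Corollary~\ref{cor:agnostic} at every fixed $\beta$. Taking $\epsilon = 2^{-s-2}$, it would predict a noisy parity of any fixed order with constant advantage, at cost $p^{1+o(1)}$. The known algorithms for this task have exponents that grow linearly in $s$ \citep{valiant2015}. For methods based on statistical queries, that is, on approximate expectations, a cost of $p^{\Omega(s)}$ is unavoidable \citep{blum1994}.

\subsection{The pattern itself cannot be listed}
When $\nu < 1$, \emph{Random Intersection Trees} returns a list that contains $S$ itself. At our level of generality, no short list can contain even an approximation to $S$, whatever the computational budget.

\begin{prop} \label{prop:list}
Let $p \geq 2s$ and let $\beta$ be uniform on $[0, 1/4]$. There are predictors $X_1, \ldots, X_n$ with the following property. For any procedure that returns at most $K$ patterns on input $y = h + \beta t_S$, there are $h \in [0, 3/4]^n$ and $S$ of order $s$ such that
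\[
 \pr\big( \|t_U - t_S\|^2 \leq 1/20 \text{ for some returned } U \big) \leq K (2s/p)^{s/4}.
\]
\end{prop}

A list must therefore have $p^{\Omega(s)}$ members in order to include a pattern close to $S$. On the same instances, Theorem~\ref{thm:main} shows that $\mathrm{polylog}(p)$ members suffice to span it approximately. Neither statement changes if every observation is repeated the same number of times, so the gap persists for arbitrarily large $n$.

\section{Discussion} \label{section:discussion}
We have shown that an interaction of any fixed order can be captured by a small basis of rules in time nearly linear in the number of predictors. This holds for all predictors and all background functions, apart from a small set of effect sizes. The cancellations that make interaction search expensive can be arranged for particular values of the effect, but not for most values at once.

The result has clear limits. The constants in \eqref{eq:param} are far too large for practical use, and our claim concerns the exponent of $p$. The cost is exponential in a polynomial of the order and the inverse accuracy. This matters especially for rare patterns, since $\Delta(S, L)$ is informative only when it is below the prevalence of $S$. We do not know whether a polynomial dependence is possible. Nor have we settled whether, at a fixed accuracy, some exponent independent of $s$ can be achieved for every effect size.

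Continuous predictors are covered by introducing a binary variable for each side of each observed split-point. This replaces $p$ by at most $2np$, and turns a box in $s$ coordinates into a pattern of order at most $2s$. Other extensions need new ideas. Lemma~\ref{lem:select} holds in any direction $v$, so the method applies to any class of effects that satisfies an analogue of Lemma~\ref{lem:refine}. It would be interesting to find one for linear threshold rules, and to treat effects that are additive on the logistic scale.

\section{Appendix} \label{section:appendix}
Gradients and Hessians are taken with respect to $\ip{\cdot}{\cdot}$. For self-adjoint operators, $A \preceq A'$ means that $A' - A$ is positive semi-definite.

\paragraph{Proof of Lemma~\ref{lem:refine}}
Write $t = t_S$, and let $g$ be the projection of $t$ on to $V$. If $k \in S$, then $t$ vanishes wherever $z_k$ does. Replacing $g$ by $z_k g$ removes the error on those observations and leaves the rest unchanged, so
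\begin{equation} \label{eq:step}
 \|t - z_k g\|^2 = \Delta - \|(\mathbf{1} - z_k) g\|^2.
\end{equation}
Since $t - g$ is orthogonal to both $g$ and $\mathbf{1}$, and $t$ is orthogonal to $\mathbf{1} - t$,
\[
 \Delta = \ip{t - g}{t - \mathbf{1}} = \ip{g}{\mathbf{1} - t} \leq \|(\mathbf{1} - t) g\|.
\]
Finally, $\mathbf{1} - t \leq \sum_{k \in S} (\mathbf{1} - z_k)$ componentwise, whence $\Delta^2 \leq \sum_{k \in S} \|(\mathbf{1} - z_k) g\|^2$. One of these $s$ terms is at least $\Delta^2 / s$, and \eqref{eq:step} gives the result. \qed

\paragraph{Proof of Lemma~\ref{lem:select}}
Put $\lambda = B / (5\ell)$, and let $\Omega(r)$ denote the second term of \eqref{eq:objective}. For any $r$, define $\pi$ by \eqref{eq:pi} and let $\bar{P} = \sum_k \pi_k P_k$. Below, $\E_\pi$ and $\Var_\pi$ refer to an index $k$ drawn from $\pi$.

We have $\nabla \Omega(r) = \lambda \bar{P} r$. The derivative of $\log \pi_k$ with respect to $r$ in a direction $w$ is
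\begin{equation} \label{eq:score}
 2 \ell \lambda \big\{ \ip{P_k r}{w} - \E_\pi \ip{P_k r}{w} \big\}.
\end{equation}
The Hessian $H$ of $\Omega$ is therefore given by
\begin{equation} \label{eq:hessian}
 \ip{w}{Hw} = \lambda \ip{w}{\bar{P} w} + 2 \ell \lambda^2 \, \Var_\pi \ip{P_k r}{w}.
\end{equation}
In particular $H \succeq 0$, so $F$ is strongly convex. Its minimiser is the unique solution of
\begin{equation} \label{eq:stationary}
 r + \lambda \bar{P} r = y.
\end{equation}
By the implicit function theorem, $r$, and hence $Q$, is smooth in $y$, and
\begin{equation} \label{eq:rdot}
 \dot{r} = (I + H)^{-1} v.
\end{equation}
From now on, all quantities are evaluated at the minimiser.

\smallskip\noindent (i) Keeping a single term of the sum in \eqref{eq:objective} gives $\Omega(r) \geq \lambda \|P_k r\|^2 / 2 - 1/2$. On the other hand, $\Omega(r) \leq F(r) \leq F(0) \leq 1/2$. Thus $\|P_k r\|^2 \leq 2/\lambda = 10\ell / B$.

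\smallskip\noindent (ii) By the Cauchy--Schwarz inequality and (i),
\[
 \Var_\pi \ip{P_k r}{w} \leq \E_\pi \big( \|P_k r\|^2 \|P_k w\|^2 \big) \leq \frac{2}{\lambda} \ip{w}{\bar{P} w}.
\]
Since $\ell \geq 1$, it follows from \eqref{eq:hessian} that
\begin{equation} \label{eq:dominate}
 H \preceq \lambda (1 + 4\ell) \bar{P} \preceq B \bar{P}.
\end{equation}
Let $u = (I + B\bar{P})^{-1} v$, and consider the random vector $g = \sum_{j=1}^B P_{k_j} u$, which lies in $W_{k_1} + \cdots + W_{k_B}$. Its mean is $B \bar{P} u = v - u$. As the draws are independent,
\[
 \E_Q \|g - \E_Q g\|^2 \leq B \, \E_\pi \|P_k u\|^2 = \ip{u}{B \bar{P} u}.
\]
Adding the squared bias $\|u\|^2$, and then using \eqref{eq:dominate} and \eqref{eq:rdot}, we get
\begin{equation} \label{eq:sampling}
 \E_Q \|v - g\|^2 \leq \ip{v}{(I + B\bar{P})^{-1} v} \leq \ip{v}{(I + H)^{-1} v} = \ip{v}{\dot{r}}.
\end{equation}
Next, \eqref{eq:rdot} gives $\|\dot{r}\|^2 \leq \ip{\dot{r}}{(I + H)\dot{r}} = \ip{v}{\dot{r}}$. Hence for any $k$,
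\[
 \ip{v}{\dot{r}} = \ip{v - P_k v}{\dot{r}} + \ip{v}{P_k \dot{r}} \leq \tfrac12 \|v - P_k v\|^2 + \tfrac12 \ip{v}{\dot{r}} + \ip{v}{P_k \dot{r}}.
\]
Rearranging and substituting into \eqref{eq:sampling} proves (ii).

\smallskip\noindent (iii) By \eqref{eq:score} and \eqref{eq:hessian}, the Fisher information of a single draw is
\[
 \sum_k \frac{\dot{\pi}_k^2}{\pi_k} = 4 \ell^2 \lambda^2 \, \Var_\pi \ip{P_k r}{\dot{r}} \leq 2\ell \ip{\dot{r}}{H \dot{r}}.
\]
Fisher information adds over independent draws, so by the Cauchy--Schwarz inequality,
\[
 \Big( \sum_{\mathbf{k}} |\dot{Q}(\mathbf{k})| \Big)^2 \leq \sum_{\mathbf{k}} \frac{\dot{Q}(\mathbf{k})^2}{Q(\mathbf{k})} \leq 2 \ell B \ip{v}{H (I + H)^{-2} v}.
\]
For $x \geq 0$ we have $x/(1+x)^2 \leq \min(1/4, x)$. The last inner product is thus at most $\|v\|^2 / 4$. It is also at most $\ip{v}{Hv}$, which by \eqref{eq:dominate} is at most $B \max_k \|P_k v\|^2$. These give the two bounds. \qed

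\paragraph{Proof of Theorem~\ref{thm:main}}
We begin with the cost. We have $|L_d| \leq (1 + B_d) |L_{d-1}|$, so $|L_D| \leq N$. Writing $b = \ceil{1/\sigma}$, we have $N \leq (2b^2)^D \rho^{D(D+1)}$, which gives \eqref{eq:size}. Each $W_k$ is spanned by $2|L_{d-1}| \leq N$ explicit vectors, so $P_k r$ can be found in $O(nN^2)$ operations. A gradient step thus costs $O(npN^2)$. Since $\sum_d B_d \leq N$, there are $O(N^2 \log N)$ steps in all, and the total cost is $O(npN^5)$.

For \eqref{eq:main}, we first analyse the \emph{exact} algorithm, which uses the exact minimiser of $F$ at each level. Write $t = t_S$, so that $\|t\| \leq 1$, and let $e_d = \E \, \Delta(S, L_d)$ for the exact algorithm.

Fix $d \in \{1, \ldots, D\}$. Let $\omega$ range over the finitely many possible sequences of draws at levels $1, \ldots, d-1$, and let $q_\omega(\beta)$ be the probability of $\omega$ on input $h + \beta t$. This probability is a product of $d - 1$ conditional probabilities, each of the form $Q$ in Lemma~\ref{lem:select}. Apply the product rule and sum over $\omega$. In the term where level $j$ is differentiated, the later levels sum to one, and level $j$ is bounded by Lemma~\ref{lem:select}(iii), uniformly in the earlier draws. Hence for all $\beta \in J$,
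\begin{equation} \label{eq:history}
 \sum_\omega |q_\omega'(\beta)| \leq \sum_{j=1}^{d-1} \sqrt{\ell B_j / 2} \leq \sqrt{2\ell} \, b \rho^{d-1}.
\end{equation}

The sequence $\omega$ determines $L_{d-1}$ and the spaces $W_k$ at level $d$, with no further dependence on $\beta$. Let $\Delta_\omega = \Delta(S, L_{d-1})$, and let $k(\omega)$ be the variable supplied by Lemma~\ref{lem:refine} for $V = V(L_{d-1})$. Let $r_\omega(\beta)$ be the minimiser at level $d$, and put
\[
 \varphi_\omega(\beta) = \ip{t}{P_{k(\omega)} r_\omega(\beta)}.
\]
By Lemma~\ref{lem:select}(i),
\begin{equation} \label{eq:phi}
 |\varphi_\omega(\beta)| \leq \frac{\sqrt{10 \ell}}{b \rho^d} \qquad \text{for all } \beta \in J.
\end{equation}
Since $V(L_d) = W_{k_1} + \cdots + W_{k_{B_d}}$, Lemma~\ref{lem:select}(ii) with $v = t$ and $k = k(\omega)$ gives
\[
 \E \{ \Delta(S, L_d) \, | \, \omega, \beta \} \leq \Delta_\omega - \Delta_\omega^2 / s + 2 \varphi_\omega'(\beta).
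\]
Averaging over $\omega$ and $\beta$, and applying Jensen's inequality to the quadratic term, we obtain
\[
 e_d \leq e_{d-1} - \frac{e_{d-1}^2}{s} + \frac{2}{\sigma} \sum_\omega \int_J q_\omega(\beta) \varphi_\omega'(\beta) \, d\beta.
\]
Now integrate by parts. At each endpoint of $J$ the $q_\omega$ sum to one. By \eqref{eq:history} and \eqref{eq:phi}, the last term is therefore at most
\[
 2 \, \frac{\sqrt{10\ell}}{b \rho^d} \Big( \frac{2}{\sigma} + \sqrt{2\ell} \, b \rho^{d-1} \Big) \leq \frac{2\sqrt{10} \, (2 + \sqrt{2}) \, \ell}{\rho} \leq \frac{22 \ell}{\rho} \leq \frac{1}{2D^2}.
\]
With $\psi(x) = x - x^2/s$, we have shown that $e_d \leq \psi(e_{d-1}) + 1/(2D^2)$.

Define $x_0 = 1/4$ and $x_d = \psi(x_{d-1})$. Then $1/x_d \geq 1/x_{d-1} + 1/s$, so $x_D \leq s/D$. All of the $e_d$ and $x_d$ lie in $[0, 1/4]$, where $0 \leq \psi' \leq 1$. It follows by induction that $e_d \leq x_d + d/(2D^2)$, and so
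\begin{equation} \label{eq:exact}
 e_D \leq \frac{s}{D} + \frac{1}{2D}.
\end{equation}

It remains to compare Algorithm~\ref{alg:1} with the exact algorithm. Fix any $y$ with $\|y\| \leq 1$, a level with $B = B_d$, and the earlier draws. By \eqref{eq:stationary}, the minimiser $r^*$ has $\|r^*\| \leq 1$. On the ball $\|r - r^*\| \leq 1$, which contains the starting point $0$, we have $\|r\| \leq 2$. There \eqref{eq:hessian} gives
\[
 I \preceq \nabla^2 F \preceq (1 + \lambda + 8 \ell \lambda^2) I \preceq B^2 I.
\]
Each gradient step thus multiplies the distance to $r^*$ by at most $1 - B^{-2}$, and the final iterate is within $B^{-3}$ of $r^*$. Consequently, each exponent in \eqref{eq:pi} is in error by at most $(B/5) \cdot 3 B^{-3} \leq B^{-2}$.

Changing each exponent by at most $a$ changes $\pi$ by at most $a$ in total variation, as one sees by differentiating along the segment between the two sets of exponents. So the law of the $B$ draws changes by at most $1/B$. Coupling the two algorithms level by level, their outputs differ with probability at most $\sum_d 1/B_d \leq 1/D$. As $0 \leq \Delta(S, L_D) \leq 1/4$, this adds at most $1/(4D)$ to \eqref{eq:exact}, and \eqref{eq:main} follows. \qed

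\paragraph{Proof of Corollary~\ref{cor:exceptional}}
Let $E$ be the set of $\beta \in J$ for which $\E\{\Delta(S, L_D) | \beta\} > \epsilon/2$. By \eqref{eq:main} and Markov's inequality, its measure is at most $2\sigma(s+1)/(\epsilon D) \leq \gamma\sigma$. For $\beta \notin E$, Markov's inequality shows that each tree has $\Delta(S, L_D) \leq \epsilon$ with probability at least $1/2$. Given $\beta$ the trees are independent, and enlarging $L$ cannot increase $\Delta(S, L)$. \qed

\paragraph{Proof of Corollary~\ref{cor:many}}
Fix $j$, condition on all coefficients other than $\beta_j$, and absorb their terms into $h$. Theorem~\ref{thm:main} gives $\E \, \Delta(S_j, L_D) \leq (s+1)/D$. Now $\dist(f, V(L_D)) \leq \sum_j b_j \Delta(S_j, L_D)^{1/2}$, and the result follows from Minkowski's inequality. \qed

\paragraph{Proof of Theorem~\ref{thm:noise}}
Fix $\beta$, and write $f = h + \beta t_S$ and $\xi = y - f$. Both $f$ and $y$ lie in $[-1,1]^n$, so the segment between them lies in the unit ball. Integrate the second bound of Lemma~\ref{lem:select}(iii) along this segment, with $v = \xi$. For any fixed earlier draws, the laws $Q_y$ and $Q_f$ at level $d$ then differ in total variation by at most
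\[
 \sqrt{\ell/2} \, B_d \max_k \|P_k \xi\|.
\]
Couple the exact algorithm on input $y$ with the exact algorithm on input $f$, level by level. The probability that their outputs differ is at most
\begin{equation} \label{eq:couple}
 \sum_{d=1}^D \sqrt{\ell/2} \, B_d \, \E \max_k \|P_k \xi\|,
\end{equation}
where the projections at level $d$ are those arising in the run on $f$. These projections are independent of $\xi$, so we may treat them as fixed.

For a unit vector $w$, Hoeffding's inequality gives $\pr(\ip{w}{\xi} > x) \leq \exp(-n x^2 / 2)$. Each $W_k$ has dimension at most $N$, so its unit sphere has a $1/2$-net with at most $5^N$ points. Moreover, $\|P_k \xi\|$ is at most twice the maximum of $\ip{w}{\xi}$ over this net. Thus
\[
 \pr \big( \max_k \|P_k \xi\| > x \big) \leq p \, 5^N \exp(-n x^2 / 8).
\]
Integrating, and using $\ell \leq N$, we get
\[
 \E \max_k \|P_k \xi\|^2 \leq \frac{8 (\ell + N \log 5 + 1)}{n} \leq \frac{32 N}{n}.
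\]
Since $\sum_d B_d \leq N$, the sum \eqref{eq:couple} is at most $4N^2 / \sqrt{n} \leq 1/D$.

The bound \eqref{eq:exact} applies to the exact algorithm on input $f$. Passing to input $y$ adds at most $1/(4D)$. Passing to Algorithm~\ref{alg:1} adds at most a further $1/(4D)$, as in the proof of Theorem~\ref{thm:main}. The total is $(s+1)/D$. \qed

\paragraph{Proof of Corollary~\ref{cor:agnostic}}
Conditioning on $X_1, \ldots, X_n$, Theorem~\ref{thm:noise} gives $\E \, \Delta(S, L_D) \leq (s+1)/D$. Write $\err_n$ for training error and $\|u\|_1 = n^{-1} \sum_i |u_i|$, and let $g$ be the projection of $t_S$ on to $V(L_D)$. A threshold drawn uniformly from $[0,1]$ misclassifies observation $i$ with probability at most $|Y_i - \hat{g}(X_i)|$. Hence
\[
 \err_n(\hat{c}) \leq \|y - \hat{g}\|_1 \leq \|y - t_S\|_1 + \|t_S - g\|_1 \leq \err_n(S) + \Delta(S, L_D)^{1/2}.
\]

The algorithm makes at most $N$ draws, so there are at most $p^N$ possible collections $L_D$. For each of them, thresholded linear combinations form a class of VC dimension at most $N$, since the constant is among the rules. Together with $\ind_{\{S \subseteq X\}}$, all of these classifiers induce at most $G = 1 + p^N (n+1)^N$ labellings of any $n$ points.

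By the Vapnik--Chervonenkis inequality \citep[Chapter~3]{devroye2001}, the expected supremum of $|\err - \err_n|$ over such a class is at most an absolute constant times $\{\log(2G)/n\}^{1/2}$. Here $\log(2G) = O(N^2)$, so this quantity is $O(1/D)$. The stated bound now follows from Jensen's inequality. Finally, $n = N^{O(1)}$, and the least absolute deviations fit is a linear programme of size $N^{O(1)}$, which gives the cost. \qed

\paragraph{Proof of Proposition~\ref{prop:list}}
Let $m = \lfloor \log_2(p/s) \rfloor$ and $n = sm$, and divide the observations into $s$ blocks of size $m$. For each block, include as predictors all $2^m$ binary vectors that equal one outside the block. Let any remaining predictors equal $\mathbf{1}$. Choosing one predictor for each block, every $t \in \{0,1\}^n$ equals $t_S$ for some $S$ of order $s$.

Draw $t$ uniformly from $\{0,1\}^n$ and $h$ uniformly from $[0, 3/4]^n$, independently of each other and of $\beta$. Given $t$ and $\beta$, the vector $y = h + \beta t$ has density at most $(4/3)^n$ on $[0,1]^n$. The probability of success is therefore at most $(4/3)^n$ times its value when $y$ is uniform on $[0,1]^n$ and independent of $t$.

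A Hamming ball of radius $n/20$ has at most $2^{0.29 n}$ points. When $y$ is independent of $t$, the probability of success is thus at most $K 2^{-0.71 n}$. Altogether it is at most
\[
 K (4/3)^n 2^{-0.71 n} \leq K 2^{-n/4} \leq K (2s/p)^{s/4}.
\]
This bounds an average over $h$ and $t$, so the bound holds for some fixed choice of the two. \qed

\end{document}
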